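\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\sol}[1]{\mathsf{sol}(#1)}
\newcommand{\ApproxMC}{\ensuremath{\mathsf{ApproxMC}}}
\newcommand{\RoundMC}{\ensuremath{\mathsf{RoundMC}}}
\newcommand{\GammaMC}{\ensuremath{\mathsf{GammaMC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\thresh}{\ensuremath{\mathsf{thresh}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{The Exact Confidence of Black-Box Approximate Model Counting
with Bounded-Width SAT Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Confidence of Black-Box Approximate Model Counting}
\institute{}
\maketitle

\begin{abstract}
An approximate model counter estimates the number of solutions of a Boolean
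formula $F$ on $n$ variables within a factor $1+\varepsilon$, and fails with
probability at most $\delta$. Small values of $\delta$ are expensive. Recent
counters have lowered the cost by rounding and by tuning parameters, and it is
natural to ask where such improvements end.

We answer this question exactly for black-box counters, which use $F$ only by
evaluating it and by placing copies of it in SAT queries, subexponentially many
times in all. Fix $\varepsilon$, $k$ and $q$. If every query has at most $k$
copies of $F$ and at most $q$ calls are satisfiable, then the least worst-case
failure probability tends, as $n\to\infty$, to
\[
\min_{a>0}\ \Pr\left[\Gamma_q\notin[a,(1+\varepsilon)^{2k}a]\right],
\]
where $\Gamma_q$ is a sum of $q$ independent standard exponential variables.
We also determine the whole limiting trade-off between underestimation and
overestimation. The limits do not change if the oracle returns optimal
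witnesses, or if queries may have many copies of $F$ but only $kn+o(n)$ input
variables. A counter that uses only XOR constraints and yes/no answers
approaches them arbitrarily closely. The lower bound follows from a simulation
theorem: on sparse random solution sets, every such counter, however adaptive,
can be simulated from a single Gamma sample with exponentially small error.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks for the number of satisfying assignments of a Boolean
formula $F$. The problem is $\#\mathsf{P}$-complete~\cite{V79}, so applications
such as network reliability~\cite{DMPV17} and quantitative
verification~\cite{BSSMS19} rely on estimates that are correct within a factor
$1+\varepsilon$ with probability at least $1-\delta$. These applications often
need $\delta$ to be small.

Stockmeyer showed that hashing and an $\NP$ oracle suffice to compute such
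estimates~\cite{S83}, and {\ApproxMC}~\cite{CMV13,CMV16} made the method
practical. It uses a SAT solver to list the solutions in a small random cell,
scales up their number, and takes the median of many repetitions. Yang and
Meel~\cite{YM23} observed that the number of repetitions is governed by the
larger of two probabilities, those of underestimating and of overestimating.
Their counter {\RoundMC} rounds each estimate to balance the two. For
$\varepsilon=0.8$ and $\delta=0.001$ it needs 19 repetitions instead of 117.
Later work has brought further savings~\cite{PMY25,LTPX25}.

Behind this line of work is a basic question: \emph{how much confidence can a
given number of SAT calls provide?} Rounding is one choice in a very large
design space. A counter may use any hash functions, choose each query in the
light of all earlier solutions, put several related copies of $F$ in one query,
or ask an optimizing solver for the best witness.

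We answer the question for black-box counters, which may do all of these things
but do not inspect the syntax of $F$ and use it at most subexponentially many
times. Say that a query has \emph{width} at most $k$ if it contains at most $k$
copies of $F$, or if its number of input variables is below $(k+1)n$ by a
constant fraction. Here $n$ is the number of variables of $F$. Fix
$\varepsilon$, $k$ and $q$, put $R=(1+\varepsilon)^{2k}$, and let $\Gamma_q$ be
a sum of $q$ independent standard exponential variables. We prove that, with
queries of width at most $k$ and at most $q$ satisfiable calls, the optimal
pairs of worst-case error probabilities as $n\to\infty$ are exactly
\begin{equation}\label{eq:frontier}
\Pr[\text{overestimate}]=\Pr[\Gamma_q<a],\qquad
\Pr[\text{underestimate}]=\Pr[\Gamma_q>Ra],
\end{equation}
for $a\in[0,\infty]$. The optimal failure probability is the least sum of such
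a pair. There is no unspecified constant, and neither $\varepsilon$ nor
$\delta$ has to be small. For example, for $\varepsilon=0.8$, $\delta=0.001$,
width one and large $n$, a counter with 33 satisfiable calls exists and a
counter with 32 does not. The nominal budget of {\RoundMC} is 1368.

The main contribution is the lower bound. Its difficulty lies in the
unsatisfiable answers. With two copies of $F$, such an answer says that the
solution set is independent in a graph chosen by the counter. This can create
strong correlations, which later queries may exploit. We do not try to measure
the information in each call. We show instead that the probability that a
$p$-random set contains no member of a given family of sets of size at most $k$
is a power series in $1-p^k$ with \emph{nonnegative} coefficients. These
coefficients define a sampler that reproduces the whole run of the counter on a
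sparse random solution set from one Gamma variable, up to exponentially small
error. The sampler does not depend on $p$ or on how errors are scored.

The matching counter, {\GammaMC}, takes no median and counts no cell. It scans
independent XOR cells of slowly growing size and records where it finds the
$q$-th nonempty one. With a solver that returns arbitrary witnesses, it needs
$q+\log_2 n+\bigO(\sqrt q\log 2q)$ calls in total. This determines the total
cost of high confidence to first order, for
$\log n\ll\log(1/\delta)\ll n$. All our results concern numbers of calls; we
make no claim about solver running time.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:limits} proves the simulation theorem
and the lower bound. Section~\ref{sec:gamma} presents {\GammaMC},
Section~\ref{sec:numbers} evaluates the bounds numerically, and
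Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $F$ be a Boolean formula on $n$ variables, with solution set
$S=\sol F\subseteq\{0,1\}^n$, and let $N=|S|$. We place no bound on the size of
$F$, so $S$ can be any subset. For a counter run on $F$, let $L$ be the event
that its output is less than $N/(1+\varepsilon)$, and $U$ the event that its
output is greater than $(1+\varepsilon)N$. The counter has an
\emph{$(\varepsilon,\delta)$-guarantee} if $\Pr[L\cup U]\le\delta$ for every
$F$. We write $S_p$ for the random set that contains each point of $\{0,1\}^n$
independently with probability $p$.

\subsection{Black-Box Counters}

A \emph{query} is a Boolean circuit with ordinary gates and at least one
\emph{$F$-gate}. An $F$-gate reads a point $y\in\{0,1\}^n$ from $n$ wires and
outputs $F(y)$. A \emph{witness} is a pair $(z,w)$, where $z$ is an input on
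which the circuit outputs 1 and $w$ lists the outputs of the $F$-gates on $z$.

Throughout, $\gamma\in(0,1)$ is a constant. A query has \emph{width at most
$k$} if it has at most $k$ $F$-gates or at most $(1-\gamma)(k+1)n$ input
variables. Internal wires do not count as variables. The queries of {\ApproxMC}
and {\RoundMC} have width one. For $\gamma\le1/2$, so does a query that runs a
long local search on $F$ from an $n$-bit starting point. For $\gamma<1/(k+1)$
and large $n$, any query with $kn+o(n)$ input variables has width at most $k$.

We consider three oracles.
\begin{itemize}
\item The \emph{$\NP$ oracle} says whether a witness exists.
\item The \emph{SAT oracle} returns some witness, or $\bot$ if there is none. A
counter must meet its guarantee whichever witnesses are returned.
\item The \emph{ordered oracle} receives a query and a linear order on all
pairs $(z,w)$. It returns the first witness in that order, or $\bot$.
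\end{itemize}
The ordered oracle can play the part of either of the others. It also models an
optimizing solver and, by means of a random order, a uniform sampler. We prove
the lower bounds for the ordered oracle, so they hold for all of these.

\begin{definition}
Let $q,k\ge1$ be integers. A \emph{$(q,k,B)$-counter} is a randomized
procedure, with no limit on its computation, that accesses $F$ only by
evaluating it at chosen points and by calling the oracle on queries of width at
most $k$. It makes no call after its $q$-th satisfiable call. The number of
evaluations plus the total number of $F$-gates in its queries is at most $B$.
\end{definition}

The budgets are enforced on every sequence of answers. Unsatisfiable calls are
limited only by $B$. A procedure that never receives more than $q$ satisfiable
answers fits the definition, since any call after the $q$-th has a known answer
and can be omitted.

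\subsection{Universal Hash Functions}

A random \emph{cell of level $m$} in $\{0,1\}^d$ is the solution set of $m$
random XOR constraints $Ay=\alpha$, where the matrix $A$ and the vector
$\alpha$ over $\mathrm{GF}(2)$ are uniform and independent. We allow $m>d$.
Each point lies in the cell with probability $2^{-m}$, and these events are
pairwise independent. The first two Bonferroni inequalities give the following.

\begin{proposition}\label{prop:cell}
Let $T\subseteq\{0,1\}^d$ and $\lambda=|T|2^{-m}$. The probability that a random
cell of level $m$ meets $T$ lies in $[\lambda-\lambda^2/2,\ \lambda]$.
\end{proposition}

\subsection{Helpful Facts on the Gamma Distribution}

The variable $\Gamma_q$ has density $x^{q-1}e^{-x}/(q-1)!$. Its distribution
function $G_q$ satisfies $G_q(x)=\Pr[\Po(x)\ge q]$, where $\Po(x)$ is a Poisson
variable of mean $x$. For $R>1$ define
\[
\delta_q(R)=\min_{a>0}\bigl(G_q(a)+1-G_q(Ra)\bigr),\qquad
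r=\frac{\ln R}{R-1},\qquad I(R)=r-1-\ln r .
\]
Note that $r<1<Rr$ and $I(R)>0$.

\begin{lemma}\label{lem:gamma}
For $x,s>0$ the following hold.
\begin{enumerate}
\item $|G_q(sx)-G_q(x)|\le\sqrt q\,|\ln s|$.
\item If $s\ge1$, then $G_q(sx)\le s^qG_q(x)$.
\item The minimum defining $\delta_q(R)$ is attained at $a=rq$. For fixed $R$,
we have $\delta_q(R)=\Theta\bigl(q^{-1/2}e^{-qI(R)}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $G_q(x)$ with respect to $\ln x$ is $x^qe^{-x}/(q-1)!$. It is
largest at $x=q$, where it is at most $\sqrt q$ by Stirling's formula. This
proves statement~1. Statement~2 follows from
$\int_0^{sx}t^{q-1}e^{-t}\,dt=s^q\int_0^xt^{q-1}e^{-st}\,dt$.

The derivative of $G_q(a)-G_q(Ra)$ has the sign of $e^{-a}-R^qe^{-Ra}$, which
changes from negative to positive at $a=rq$. The same equation shows that
$\Pr[\Po(rq)=q]$ and $\Pr[\Po(Rrq)=q]$ have a common value $P$. Comparing the
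Poisson tails with geometric series gives
\[
P\le\delta_q(R)\le\frac{P}{1-r}+\frac{P}{Rr-1}.
\]
Stirling's formula gives $P=\Theta(q^{-1/2}e^{-qI(R)})$.\qed
\end{proof}

\section{Related Work}\label{sec:related}

Counting by hashing goes back to Stockmeyer~\cite{S83}, as does the use of
several disjoint copies of $F$ to sharpen an estimate.
{\ApproxMC}~\cite{CMV13,CMV16} uses one copy per query. After the rounding
technique of Yang and Meel~\cite{YM23}, Pote, Meel and Yang~\cite{PMY25} reduced
the number of calls for large tolerances, and Lei et al.~\cite{LTPX25}
optimized the parameters of the rounding counter within its existing proof of
correctness. Counters that test only whether XOR cells are empty appear
in~\cite{GSS06,Ge17}.

The lower bounds closest to our setting concern the dependence on $n$.
Stockmeyer proved that $\Omega(\log n)$ calls to an $\NP$ oracle are necessary.
Chakraborty et al.~\cite{CCKM23} proved $\widetilde\Omega(\log n)$ for one-copy
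queries to an oracle that returns uniform witnesses, and Gharibian and
Kamminga~\cite{GK24} treated quantum algorithms. With one copy and yes/no
answers, the problem is that of estimating the size of a hidden set by group
tests~\cite{RT16,FJOPS16}. We know of no earlier exact determination of the
confidence of SAT-based counters.

The Gamma law is familiar in estimation. It governs estimators based on minimum
hash values~\cite{C97,BJKST02}, which Pavan et al.~\cite{PVBM21} carried over
to model counting, and it underlies Huber's estimator for the bias of a
coin~\cite{H13}. Mendo and Hernando~\cite{MH10} showed that $1-\delta_q(R)$ is
the optimal confidence for locating a small bias in an interval of ratio $R$ by
tossing the coin until the $q$-th head. The formula for $\delta_q(R)$ is
theirs, and so is the use of a geometric sequence of hypotheses in
Section~\ref{sec:lower}. Our algorithm adapts these known estimators to XOR
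cells. What is new is the converse: an arbitrary counter of bounded width can
be reduced to this coin experiment, in the sense of Blackwell's comparison of
experiments~\cite{B53}.

Friedgut, Kahn and Shikhelman~\cite{FKS13} showed that the probability that a
$p$-random set contains a member of a family of sets of size at most $k$,
divided by $p^k$, is nonincreasing in $p$. Lemma~\ref{lem:tribes} strengthens
this. Turning nonnegative power series into sampling procedures is a standard
idea in work on Bernoulli factories~\cite{KO94,M19}.

\section{Limits of Black-Box Counters}\label{sec:limits}

We first prove a positivity property of random sets. We then use it to simulate
counters, and finally derive the lower bound. Put
\[
\nu(p)=-\ln(1-p^k).
\]

\subsection{A Positive Expansion}

For a family $H$ of subsets of $\{0,1\}^n$, let $f_H(p)$ be the probability that
$S_p$ contains no member of $H$. In particular, $f_H=0$ if $\emptyset\in H$. The
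family has \emph{rank at most $k$} if each member has at most $k$ elements.

\begin{lemma}\label{lem:tribes}
If $H$ has rank at most $k$, then there are numbers $c_0,c_1,\ldots\ge0$ such
that
\[
f_H(p)=\sum_{j\ge0}c_j\,(1-p^k)^j\qquad\text{for all }p\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $\varphi_H(u)=f_H\bigl((1-u)^{1/k}\bigr)$. Since $f_H$ is a polynomial,
$\varphi_H$ is analytic in the disc $|u|<1$. We must show that its Taylor
coefficients at $0$ are nonnegative.

Differentiating one coordinate at a time gives the Margulis--Russo
formula~\cite{R81}:
\[
-f_H'(p)=\sum_y\Pr\bigl[S_p\setminus\{y\}\text{ contains no member of $H$, but }
S_p\cup\{y\}\text{ contains one}\bigr].
\]
Fix a linear order on $H$. On the event indexed by $y$, there is a first
$e\in H$ with $y\in e$ and $e\setminus\{y\}\subseteq S_p$. Define
\[
H_{y,e}=\{\,e'\setminus e:\ e'\in H,\text{ and }y\notin e'\text{ or $e'$
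precedes $e$}\,\}.
\]
The event indexed by $y$ occurs with first member $e$ exactly when
$e\setminus\{y\}\subseteq S_p$ and $S_p$ contains no member of $H_{y,e}$. These
two conditions involve disjoint sets of points. Hence
\[
-f_H'(p)=\sum_{e\in H}\sum_{y\in e}p^{|e|-1}f_{H_{y,e}}(p).
\]
For $p=(1-u)^{1/k}$ we have $dp/du=-p^{1-k}/k$, so
\begin{equation}\label{eq:recursion}
\varphi_H'(u)=\frac1k\sum_{e\in H}\sum_{y\in e}
(1-u)^{-(k-|e|)/k}\,\varphi_{H_{y,e}}(u).
\end{equation}
Every $H_{y,e}$ has rank at most $k$, and $(1-u)^{-\beta}$ has nonnegative
coefficients for every $\beta\ge0$.

We now use induction on $j$, for all families of rank at most $k$ at once. The
constant coefficient is $f_H(1)\ge0$. Suppose that the coefficients of
$u^0,\dots,u^j$ are nonnegative for all such families.
By~\eqref{eq:recursion}, the coefficient of $u^j$ in $\varphi_H'$ is
nonnegative. So is the coefficient of $u^{j+1}$ in $\varphi_H$.\qed
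\end{proof}

If $\emptyset\notin H$, letting $p\to0$ shows that $\sum_jc_j=1$. The lemma then
says that the acceptance probability of a nonconstant monotone $k$-DNF, as a
function of $p$, is a mixture of those of the \emph{tribes} formulas, which
consist of $j$ disjoint terms of size $k$.

\subsection{Simulation from One Gamma Sample}

A \emph{$(q,k)$-test tree} is a finite decision tree in which each node asks
whether $T\subseteq S$, for some set $T$ with $|T|\le k$, and each path has at
most $q$ positive answers.

\begin{lemma}\label{lem:tree}
For every $(q,k)$-test tree there is a randomized map $\Psi$ from $(0,\infty)$
to its leaves with the following property. For every $p\in(0,1)$, the leaf
$\Psi(\Gamma_q/\nu(p))$ has exactly the distribution of the leaf reached on
$S_p$.
\end{lemma}

\begin{proof}
Put $u=1-p^k$. For a leaf $\tau$, let $W$ be the union of the sets answered
positively on the path to $\tau$. Let $H$ consist of the sets $T\setminus W$ for
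which $T$ is answered negatively on this path. The leaf is reached exactly when
$W\subseteq S_p$ and $S_p$ contains no member of $H$. Since $|W|\le kq$,
Lemma~\ref{lem:tribes} gives
\[
\Pr[\tau]=p^{|W|}f_H(p)=(1-u)^q\,(1-u)^{-(q-|W|/k)}\varphi_H(u)
=(1-u)^q\sum_{j\ge0}c_{\tau,j}\,u^j,
\]
where the $c_{\tau,j}$ are nonnegative and do not depend on $p$.

The leaf probabilities sum to 1, so
$\sum_j\bigl(\sum_\tau c_{\tau,j}\bigr)u^j=(1-u)^{-q}$ for all $u\in(0,1)$.
Comparing coefficients gives $\sum_\tau c_{\tau,j}=\binom{q+j-1}{j}$. Thus
\[
\kappa_j(\tau)=c_{\tau,j}\Big/\binom{q+j-1}{j}
\]
is a probability distribution on the leaves for each $j$.

Define $\Psi(x)$ as follows. Draw $(D_1,\dots,D_q)$ uniformly from the simplex
of nonnegative vectors with sum 1. Put $J=\sum_i\lfloor xD_i\rfloor$, and draw a
leaf from $\kappa_J$. This does not use $p$.

If $x=\Gamma_q/\nu(p)$, then the $xD_i$ are independent exponential variables of
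rate $\nu(p)$. As $e^{-\nu(p)}=u$, their integer parts are independent and take
the value $j$ with probability $(1-u)u^j$. Hence
$\Pr[J=j]=\binom{q+j-1}{j}(1-u)^qu^j$, and
$\sum_j\Pr[J=j]\,\kappa_j(\tau)=\Pr[\tau]$.\qed
\end{proof}

A counter is more general than a test tree, because its queries may negate $F$
and may contain many copies of it. On sparse sets the difference is small.

\begin{theorem}[Simulation]\label{thm:simulation}
For every $(q,k,B)$-counter there is a randomized map $\Phi$ on $(0,\infty)$
such that, for every $p\in(0,1)$, the output of the counter on $S_p$ and the
variable $\Phi(\Gamma_q/\nu(p))$ are within total variation distance
\[
\Delta(p)=Bp+\bigl(2^{(1-\gamma)n}Bp\bigr)^{k+1}.
\]
\end{theorem}

\begin{proof}
Fix the random tape of the counter; the map $\Phi$ will draw this tape itself.

Consider a query and a pair $(z,w)$. Evaluate the circuit on $z$ with the
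outputs of its $F$-gates forced to $w$. Let $P$ be the set of points read by
gates forced to 1, and $Z$ the set of points read by gates forced to 0. Call
$(z,w)$ a \emph{candidate} if the circuit outputs 1 and $P\cap Z=\emptyset$.
Candidates do not depend on $S$. The witnesses are exactly the candidates with
$P\subseteq S$ and $Z\cap S=\emptyset$.

We run the counter against a substitute oracle. It keeps a set $W\subseteq S$ of
known solutions, which is initially empty.
\begin{itemize}
\item It answers an evaluation at $y$ with 1 if and only if $y\in W$.
\item On a query, it goes through the candidates in the given order. It skips
those with $Z\cap W\ne\emptyset$ or $|P\setminus W|>k$. For each remaining one
it tests whether $P\setminus W\subseteq S$. At the first positive test, it
returns that candidate and adds $P$ to $W$. If no test is positive, it returns
$\bot$.
\end{itemize}
Each positive test produces a satisfiable answer, so this run is a $(q,k)$-test
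tree. By Lemma~\ref{lem:tree}, its output can be generated exactly from
$\Gamma_q/\nu(p)$. This defines $\Phi$.

It remains to compare this run with the real one. Consider three bad events in
the substitute run, where $W$ has its value at the start of the step in
question.
\begin{description}
\item[$E1$:] The counter evaluates $F$ at a point of $S\setminus W$.
\item[$E2$:] A returned candidate has $Z\cap S\ne\emptyset$.
\item[$E3$:] A query has a witness with $|P\setminus W|>k$.
\end{description}
Suppose that none occurs. Then all evaluations are answered correctly, and
every returned candidate is a witness. Moreover, no witness is skipped, and
every witness would pass its test. So each query is answered with its first
witness, or with $\bot$ if it has none, and the two runs agree.

At any moment, the outcomes of the tests so far state that $W\subseteq S_p$ and
that certain sets are not contained in $S_p$. Given the first condition, the
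second is a decreasing event in the points outside $W$. Harris's
inequality~\cite{H60} says that, under a product measure, an increasing event
and a decreasing event are nonpositively correlated. Therefore
\begin{equation}\label{eq:harris}
\Pr[T\subseteq S_p\mid\text{outcomes so far}]\le p^{|T|}
\qquad\text{whenever }T\cap W=\emptyset .
\end{equation}
So an evaluation causes $E1$ with conditional probability at most $p$. Now take
a query with $s$ $F$-gates. Just after a candidate is returned, its set $Z$ has
at most $s$ points and is disjoint from the updated $W$. So the query causes
$E2$ with conditional probability at most $sp$. In total,
$\Pr[E1\cup E2]\le Bp$.

The query can cause $E3$ only if $s>k$, in which case it has at most
$2^{(1-\gamma)(k+1)n}$ inputs $z$. Order its gates topologically. If it causes
$E3$, then on some $z$ its $F$-gates read at least $k+1$ distinct points of
$S\setminus W$. Mark the gates at which the first $k+1$ of these points first
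appear. The points are determined by $z$, $W$ and the marks. Indeed, up to the
last mark, an $F$-gate outputs 1 exactly when it is marked, reads a point of
$W$, or reads the same point as an earlier marked gate.

Thus $E3$ requires $S$ to contain one of at most
$2^{(1-\gamma)(k+1)n}s^{k+1}$ sets of size $k+1$. These sets are disjoint from
$W$ and are fixed before the query is answered. We apply~\eqref{eq:harris} and
sum over the queries. Since $\sum s^{k+1}\le B^{k+1}$ on every run, we obtain
$\Pr[E3]\le(2^{(1-\gamma)n}Bp)^{k+1}$.\qed
\end{proof}

The output in Theorem~\ref{thm:simulation} need not be a number. It may be the
entire transcript of queries and answers.

\subsection{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$, $k\ge1$ and $\gamma\in(0,1)$. Put
$R=(1+\varepsilon)^{2k}$ and $c=\gamma/10$. Consider any $(q,k,B)$-counter with
$q\le B\le2^{cn}$.
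\begin{enumerate}
\item If $\Pr[U]\le\delta_U$ and $\Pr[L]\le\delta_L$ for every $F$, then for
some $a\in[0,\infty]$,
\[
\delta_U\ge G_q(a)-\bigO(2^{-cn})\quad\text{and}\quad
\delta_L\ge1-G_q(Ra)-\bigO(2^{-cn}).
\]
\item If the counter has an $(\varepsilon,\delta)$-guarantee, then
\[
\delta\ge\bigl(1-\bigO(1/n)\bigr)\,\delta_q(R)-\bigO(2^{-cn}).
\]
\end{enumerate}
The implied constants depend only on $\varepsilon$, $k$ and $\gamma$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Set
\[
\xi=2^{-2cn},\qquad
\rho=(1+\varepsilon)^2\,\frac{1+\xi}{1-\xi},\qquad
\ell=\left\lfloor\frac{cn}{\log_2\rho}\right\rfloor=\Theta(n).
\]
For $0\le i\le\ell$, let $N_i=2^{5cn}\rho^i$ and $p_i=N_i2^{-n}$. Then
$p_i\le2^{(6c-1)n}\le\xi$ and $\Delta(p_i)\le2\cdot2^{-3cn}$.

By Chebyshev's inequality, $|S_{p_i}|$ lies strictly between $(1-\xi)N_i$ and
$(1+\xi)N_i$, except with probability at most $1/(\xi^2N_i)\le2^{-cn}$. When it
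does, every correct output lies in the open interval
\[
V_i=\left(\frac{(1-\xi)N_i}{1+\varepsilon},\ (1+\xi)(1+\varepsilon)N_i\right).
\]
These intervals are disjoint, and $\sup V_i=\inf V_{i+1}$.

Let $X_i=\Gamma_q/\nu(p_i)$, let $g_i$ be its density, and let
$R_i=\nu(p_{i+1})/\nu(p_i)$. From $p^k\le\nu(p)\le p^k/(1-p^k)$ we get
$R_i=R(1+\bigO(\xi))$. The ratio $g_{i+1}/g_i$ is decreasing. By the
Neyman--Pearson lemma, among functions $\psi:(0,\infty)\to[0,1]$ with a given
value of $\E[\psi(X_i)]$, the indicator of an initial interval maximizes
$\E[\psi(X_{i+1})]$. Together with statement~1 of Lemma~\ref{lem:gamma}, this
gives
\begin{equation}\label{eq:np}
\E[\psi(X_i)]=G_q(a)\ \Longrightarrow\
\E[\psi(X_{i+1})]\le G_q(R_ia)\le G_q(Ra)+\bigO(2^{-cn}).
\end{equation}

Let $\Phi$ be the map from Theorem~\ref{thm:simulation}. For statement~1, take
$\psi(x)=\Pr[\Phi(x)\ge\sup V_0]$ and choose $a$ with $\E[\psi(X_0)]=G_q(a)$. On
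a set $S_{p_0}$ of typical size, an output of at least $\sup V_0$ implies $U$.
On a set $S_{p_1}$ of typical size, a smaller output implies $L$. Hence
\[
\E[\psi(X_0)]\le\delta_U+\bigO(2^{-cn}),\qquad
1-\E[\psi(X_1)]\le\delta_L+\bigO(2^{-cn}),
\]
and~\eqref{eq:np} gives the claim.

For statement~2, let $\psi_i(x)=\Pr[\Phi(x)\in V_i]$. Then $\sum_i\psi_i\le1$,
and the guarantee gives $\int(1-\psi_i)g_i\le\delta+\bigO(2^{-cn})$ for every
$i$. Pointwise,
\[
\sum_{i=0}^{\ell}(1-\psi_i)g_i\ \ge\ \sum_{i=0}^{\ell}g_i-\max_ig_i\ \ge\
\sum_{i=0}^{\ell-1}\min(g_i,g_{i+1}).
\]
For the last step, fix a maximizing index and charge each pair $\{i,i+1\}$ to
its member farther from that index. Applying~\eqref{eq:np} to the indicator
$\psi$ of $\{g_i<g_{i+1}\}$ gives
\[
\int\min(g_i,g_{i+1})=\E[\psi(X_i)]+1-\E[\psi(X_{i+1})]
\ge\delta_q(R)-\bigO(2^{-cn}).
\]
Integrating the pointwise bound and dividing by $\ell+1$, we conclude that
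$\delta\ge\frac{\ell}{\ell+1}\,\delta_q(R)-\bigO(2^{-cn})$.\qed
\end{proof}

\section{Gamma Model Counting}\label{sec:gamma}

We now match Theorem~\ref{thm:lower}. Pairwise independence gives only weak
control over the number of solutions in a large XOR cell. By
Proposition~\ref{prop:cell}, however, it almost determines the probability that
a very small cell is nonempty. A long list of independent small cells therefore
behaves like a Poisson process, whatever the solution set. We describe the
counter in Section~\ref{sec:algorithm}, bound its errors and calls in
Section~\ref{sec:calls}, and prove the error bound in Section~\ref{sec:proof}.

\subsection{Algorithm}\label{sec:algorithm}

Let $F^k=F(y_1)\wedge\dots\wedge F(y_k)$, where the $y_i$ are disjoint blocks of
variables. This formula has $N^k$ solutions. A cell in $\{0,1\}^{kn}$ is
\emph{occupied} if it contains one of them. Algorithm~\ref{alg:gamma} takes a
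parameter $a>0$, which selects a point of the curve~\eqref{eq:frontier}, and a
slack $\theta\in(0,1]$.

\begin{algorithm}[ht]
\caption{$\GammaMC(F,\varepsilon,k,q,a,\theta)$}\label{alg:gamma}
\begin{algorithmic}[1]
\State $b\gets(1+\varepsilon)^{2k}a$;\quad $\eta\gets\theta/(4(q+b+1))$;
\State $M\gets\lceil2b/\eta\rceil$;\quad
       $m_0\gets kn+\lceil\log_2(1/\eta)\rceil$;
\State Draw a list of independent cells in $\{0,1\}^{kn}$: first $M$ of level
       $m_0$, then $M$ of level $m_0-1$, and so on down to level $0$;
\State Let $t_i=2^{-m}$ if cell $i$ has level $m$, and let
       $\sigma_i=t_1+\dots+t_i$;
\State Find the index $i$ of the $q$-th occupied cell;\label{ln:find}
\State \textbf{if} there is no such cell \textbf{then return} $0$;
\State \Return $(1+\varepsilon)\,(a/\sigma_i)^{1/k}$;
\end{algorithmic}
\end{algorithm}

The list has $K=M(m_0+1)$ cells. For fixed $\varepsilon$ and $k$, this is
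polynomial in $n$, $q$, $a$ and $1/\theta$. Only Line~\ref{ln:find} uses the
oracle. One cell is tested by a query of the form $F^k\wedge\text{XORs}$. A set
of cells is tested by one query with $\lceil\log_2K\rceil$ extra input variables
that select a cell from the set. A witness to this query names an occupied
cell. Both kinds of query have $k$ $F$-gates.

\subsection{Call Reduction}\label{sec:calls}

\begin{lemma}\label{lem:errors}
Let $R=(1+\varepsilon)^{2k}$. For every $F$, the output of {\GammaMC} satisfies
\[
\Pr[U]\le(1+\theta)\,G_q(a),\qquad
\Pr[L]\le(1+\theta)\bigl(1-G_q(Ra)\bigr).
\]
\end{lemma}

We prove this in Section~\ref{sec:proof}. With statement~1 of
Theorem~\ref{thm:lower} and the implementation below, it shows
that~\eqref{eq:frontier} is the exact limiting trade-off between the two errors.
Changing $a$ moves probability from one error to the other, as rounding does
in~\cite{YM23}. The choice $a=rq$ minimizes the sum.

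\begin{theorem}\label{thm:upper}
Fix $\varepsilon>0$, $k\ge1$ and $\theta\in(0,1]$, and let
$R=(1+\varepsilon)^{2k}$. With $k$ copies of $F$ per query:
\begin{enumerate}
\item {\GammaMC} can be run with at most $K$ calls to an $\NP$ oracle, of which
at most $q$ are satisfiable. It can also be run with at most $q$ calls in total
to an ordered oracle. For $a=rq$ it fails with probability at most
$(1+\theta)\,\delta_q(R)$.
\item A variant of {\GammaMC} makes at most $q+\log_2n+\bigO(\sqrt q\log2q)$
calls in total to a SAT oracle, and fails with probability at most
$(1+2\theta)\,\delta_q(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
With an $\NP$ oracle, test the cells one at a time and stop at the $q$-th
occupied one. With an ordered oracle, repeatedly ask for the first occupied cell
after the last one found. The error bound follows from Lemmas~\ref{lem:gamma}
and~\ref{lem:errors}. Statement~2 is proved in Appendix~\ref{app:sat}.\qed
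\end{proof}

\begin{corollary}\label{cor:exact}
Fix $\varepsilon>0$, $k\ge1$ and $\gamma\in(0,1)$. Let
$R=(1+\varepsilon)^{2k}$, and consider black-box counters with queries of width
at most $k$ and budget $B=2^{\gamma n/10}$.
\begin{enumerate}
\item For every fixed $q$ and each of the three oracles, the infimum of the
worst-case failure probability of $(q,k,B)$-counters tends to $\delta_q(R)$ as
$n\to\infty$.
\item Fix $\delta\in(0,1)$ different from all the numbers $\delta_q(R)$. For
large $n$, the least $q$ that permits an $(\varepsilon,\delta)$-guarantee is
\[
q^*=\min\{q\ge1:\ \delta_q(R)<\delta\}.
\]
\item Suppose that $\log n=o(\log(1/\delta))$ and $\log(1/\delta)=o(n)$. Then
the least worst-case total number of SAT oracle calls for an
$(\varepsilon,\delta)$-guarantee is
\[
(1+o(1))\,\frac{\ln(1/\delta)}{I(R)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Statement~1 combines Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for
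arbitrarily small fixed $\theta$. Statement~2 follows by applying statement~1 to
$q=1,\dots,q^*$.

For statement~3, a counter with at most $q$ calls is a $(q,k,B)$-counter, and we
may assume $q\le B$. Since $2^{-\gamma n/10}=o(\delta)$,
Theorem~\ref{thm:lower} gives $\delta_q(R)\le(1+o(1))\delta$. By
Lemma~\ref{lem:gamma}, $q\ge(1-o(1))\ln(1/\delta)/I(R)$. Conversely, apply
statement~2 of Theorem~\ref{thm:upper} with $\theta=1$ and the least $q$ such
that $3\delta_q(R)\le\delta$. This $q$ is $(1+o(1))\ln(1/\delta)/I(R)$, and the
additional calls number $o(q)$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:errors}}\label{sec:proof}

If $N=0$, the output is $0$ and is correct. Let $N\ge1$. Put
$\lambda_i=N^kt_i$ and $\Lambda_i=N^k\sigma_i$, with $\Lambda_0=0$. Let $\pi_i$
be the probability that cell $i$ is occupied. We use three observations.
\begin{description}
\item[$O1$:] $U$ occurs exactly when at least $q$ of the cells with
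$\Lambda_i<a$ are occupied. $L$ occurs exactly when fewer than $q$ of the cells
with $\Lambda_i\le b$ are occupied. This follows from the formula for the output
and $b=Ra$.
\item[$O2$:] If $\Lambda_{i-1}\le b$, then $\lambda_i\le\eta$. At level $m_0$
this holds because $N^k\le2^{kn}$. At any other level, the preceding level gives
$\Lambda_{i-1}\ge M\lambda_i/2$, so $\lambda_i\le2b/M\le\eta$. For these cells,
Proposition~\ref{prop:cell} gives $(1-\eta)\lambda_i\le\pi_i\le\lambda_i$.
\item[$O3$:] Let $j\ge0$ be the last index with $\Lambda_j\le b$. Since
$\Lambda_K\ge M>b$, we have $j<K$. By $O2$, $\Lambda_j>b-\eta$.
\end{description}

We first bound $\Pr[U]$. For a cell with $\Lambda_i<a$, the indicator that it is
occupied is stochastically dominated by a Poisson variable of mean
$-\ln(1-\pi_i)\le\lambda_i/(1-\eta)$. The cells are independent, and their
$\lambda_i$ sum to at most $a$. By $O1$ and Lemma~\ref{lem:gamma},
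\[
\Pr[U]\le G_q\bigl(a/(1-\eta)\bigr)\le(1-\eta)^{-q}\,G_q(a).
\]

We next bound $\Pr[L]$. By $O2$ and $O3$,
$b-\eta(b+1)\le\sum_{i\le j}\pi_i\le b$. The probability that exactly $s$ of the
first $j$ cells are occupied is therefore
\[
\prod_{i\le j}(1-\pi_i)\sum_{\substack{T\subseteq\{1,\dots,j\}\\|T|=s}}\
\prod_{i\in T}\frac{\pi_i}{1-\pi_i}
\ \le\ e^{-b+\eta(b+1)}\,\frac{1}{s!}\left(\frac{b}{1-\eta}\right)^s .
\]
Summing over $s<q$ gives
\[
\Pr[L]\le e^{\eta(b+1)}(1-\eta)^{-q}\bigl(1-G_q(b)\bigr).
\]

Finally, $\eta\le1/2$ implies $(1-\eta)^{-1}\le e^{2\eta}$. Both prefactors are
thus at most $e^{\eta(b+1+2q)}\le e^{\theta/2}\le1+\theta$.\qed

\section{Numerical Evaluation}\label{sec:numbers}

Table~\ref{tab:numbers} evaluates the formulas at $\varepsilon=0.8$, the
tolerance used in~\cite{YM23}. For {\RoundMC} we list the number of repetitions
times $\lceil\thresh\rceil=72$, following the cost measure of~\cite{LTPX25}. It
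uses 5 repetitions for $\delta=0.1$ and 19 for $\delta=0.001$, and its proved
error bound decays by a factor of about $0.75$ per repetition~\cite{YM23}.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\toprule
 & $\delta=0.1$ & $\delta=0.001$ & error exponent per call\\
\midrule
{\RoundMC}, nominal budget & 360 & 1368 & 0.004\\
Optimum for width 1 & 9 & 33 & 0.170\\
Optimum for width 2 & 3 & 9 & 0.644\\
\bottomrule
\end{tabular}
\smallskip
\caption{Satisfiable calls at $\varepsilon=0.8$ for large $n$. The last two rows
give $q^*$ and $I(R)$.}\label{tab:numbers}
\end{table}

For width one, $R=3.24$. The entries come from $\delta_8\approx0.103$,
$\delta_9\approx0.083$, $\delta_{32}\approx1.02\cdot10^{-3}$ and
$\delta_{33}\approx0.85\cdot10^{-3}$.

These figures are not running times, and we have not implemented {\GammaMC}. Its
$\NP$ version makes many unsatisfiable calls. Its other versions use
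disjunctions of XOR systems, which may be harder for a solver than a single
system.

\section{Conclusion}\label{sec:conclusion}

For black-box counters with a subexponential budget, $q$ satisfiable calls of
width $k$ are worth, in the worst case and for large $n$, exactly one Gamma
sample of shape $q$ and rate proportional to $N^k$. This fixes the optimal
confidence and the trade-off between the two errors at every tolerance. Neither
stronger hash functions, adaptivity nor optimal witnesses can improve on it. The
lower bound does not cover techniques that inspect the formula, and it counts
calls in the worst case rather than in expectation. It remains open whether
{\GammaMC} can be made competitive in solver time, and what the exact optimum is
when the width varies from call to call.

\appendix

\section{Proof of Statement 2 of Theorem~\ref{thm:upper}}\label{app:sat}

We use the notation of Section~\ref{sec:proof} with $a=rq$. Since $\varepsilon$,
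$k$ and $\theta$ are fixed, we have $b=\Theta(q)$, $M=\bigO(q^2)$ and
$K=\bigO(q^2(n+\log2q))$. Let
\[
h=\left\lceil\log_2\frac{2b}{\theta\,\delta_q(R)}\right\rceil .
\]
Then $h\ge1$, and $h=\bigO(q)$ by Lemma~\ref{lem:gamma}.

\subsubsection{Restricting to a window.}
Find the first occupied cell $i_1$ by binary search on prefixes of the list, and
return $0$ if there is none. This takes
$\lceil\log_2(K+1)\rceil\le\log_2n+\bigO(\log2q)$ calls. Let $m$ be the level of
cell $i_1$. The \emph{window} consists of the cells from $i_1$ onward whose
level is at least $m-h$. It has at most $M(h+1)=\bigO(q^3)$ cells. The variant
looks for the $q$-th occupied cell only in the window, and returns $0$ if it is
not there.

Suppose that {\GammaMC} is correct and the variant is not. Then the $q$-th
occupied cell $i$ lies beyond the window and has $\Lambda_i\le b$. All cells of
level $m-h$ precede it, so $M2^h\lambda_{i_1}\le b$. Summing over the levels at
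least $m$ gives $\Lambda_{i_1}\le2M\lambda_{i_1}\le2^{1-h}b$. By the union
bound, the probability that some cell $j$ with $\Lambda_j\le2^{1-h}b$ is
occupied is at most $2^{1-h}b\le\theta\,\delta_q(R)$. Hence the variant fails
with probability at most $(1+2\theta)\,\delta_q(R)$.

\subsubsection{Searching the window.}
Arrange the cells of the window, in order, as the leaves of a balanced binary
tree of depth $d=\bigO(\log2q)$. Identify each node with its interval of cells.
Let $s=\lceil\sqrt q\rceil+1$. A cell is \emph{known} once the oracle has named
it during this search. We visit the root, where a visit to a node $D$ proceeds
as follows.
\begin{enumerate}
\item While $D$ has fewer than $s$ known cells, ask for an occupied cell of $D$
that is not known. If the answer is $\bot$, declare $D$ \emph{finished} and end
the visit.
\item If $D$ has at least $s$ known cells, declare it \emph{heavy}. It is not a
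leaf, since $s\ge2$. Visit its left child and then its right child.
\end{enumerate}
The whole search stops as soon as the finished nodes contain at least $q$ known
cells.

At all times the finished nodes partition a prefix of the window, and all
occupied cells in this prefix are known. So the search identifies the $q$-th
occupied cell if it lies in the window, and otherwise finishes the whole window.
Each finished node has fewer than $s$ occupied cells. The final prefix therefore
has fewer than $q+s$ of them.

A visited node that is not contained in the final prefix is a proper ancestor of
the last finished node. There are at most $d$ such nodes, and each makes at most
$s$ satisfiable calls. Every other satisfiable call names a new cell of the
prefix. So there are at most $q+s+ds$ satisfiable calls.

The heavy nodes of any one depth are disjoint, each has at least $s$ occupied
cells, and all but at most one lie in the final prefix. There are thus at most
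$q/s+2$ of them. Each unsatisfiable call finishes a node, which is the root or a
child of a heavy node. So there are at most $1+2d(q/s+2)$ unsatisfiable calls.

The search makes $q+\bigO(\sqrt q\log2q)$ calls, whichever witnesses the oracle
returns. Adding the binary search gives the stated bound.\qed

\end{document}
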